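# Finitary Reconstruction of a Transformation from a Sparsely Sampled Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An ergodic transformation is observed along one trajectory. The observation times are chosen in advance, possibly at random, and an observation at time $n$ must be followed by a pause of at least $g(n)$, where $g$ is nondecreasing. We ask how fast $g$ may grow if the transformation is to be estimated consistently.

For an invertible transformation of $[0,1)$ that is known up to isomorphism, and whose invariant density lies between known positive bounds, some unbounded $g$ is possible if and only if the entropy is zero. For smooth maps the threshold is logarithmic. Every Lipschitz map of a compact manifold can be reconstructed on the support of an unknown ergodic measure if $\liminf g(n)/\log n=0$, and every $C^\infty$ map if this lower limit is finite. Both conditions are necessary, already for volume preserving diffeomorphisms of the three-torus. We also characterize the sets of times that distinguish any two ergodic Lebesgue measure preserving automorphisms. Such sets can be far too sparse for reconstruction.

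## 1 Introduction

A typical trajectory $x,Tx,T^2x,\ldots$ of an ergodic measure preserving transformation determines the transformation up to a null set. Sequences with this property were studied by Maharam [10]. Adams and Nobel [1] showed that $T$ can also be recovered *finitarily*: when the invariant measure is comparable to a known reference measure, there are estimates, each computed from a finite piece of the trajectory, that converge to $T$. Their estimates are built from consecutive observations, which are points on the graph of $T$.

Suppose now that the trajectory is seen only at the times in a set $S$ whose gaps tend to infinity. Then only finitely many observed pairs are one step apart, and the same is true at every other lag. The data supply just finitely many points on the graph of each power of $T$. An ergodic theorem along $S$ may recover the invariant measure, but it gives no direct access to the dynamics.

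This paper shows that reconstruction can survive, and that entropy and smoothness decide when it does. A measurable transformation of positive entropy needs bounded gaps. Zero entropy permits unbounded gaps, at a rate controlled by the growth of block entropies. Smoothness permits gaps of up to logarithmic size, whatever the entropy.

### 1.1 Statement of Principal Results

Throughout, $g:\mathbb N\to\mathbb N$ is nondecreasing. An infinite set $S\subseteq\mathbb N$ is *$g$-spaced* if $s'-s\ge g(s)$ whenever $s<s'$ belong to $S$. A *sampling plan* is a random $g$-spaced set, chosen independently of the system and of its initial point $x$. A *finitary scheme* produces maps $\hat T_n:X\to X$ that depend measurably on $S\cap[1,n]$ and on the observations $x_s=T^sx$, $s\in S\cap[1,n]$. For maps of a bounded metric space $(X,d)$ with probability measure $\mu$, put
$$\rho(U,T)=\int d(Ux,Tx)\,d\mu(x).$$

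**Definition:** A family of ergodic systems $(\mu,T)$ on $X$ *tolerates* $g$ if there are a sampling plan and a finitary scheme such that, for every system in the family and $\mu$-almost every $x$, $\rho(\hat T_n,T)\to0$ with probability one.

Let $\lambda$ be Lebesgue measure on $[0,1)$ and fix $M\ge1$. Let $\mathcal T_M$ consist of the ergodic systems $(\mu,T)$ on $[0,1)$ with $T$ invertible and $1/M\le d\mu/d\lambda\le M$. For an ergodic automorphism $T_0$ of a nonatomic standard probability space, let $\mathcal T_M(T_0)$ be the set of members of $\mathcal T_M$ isomorphic to $T_0$.

**Theorem 1**

*(a) If $g$ is bounded, then $\mathcal T_M$ tolerates $g$.*

*(b) Suppose $T_0$ has entropy zero. Let $P$ be a generating partition of finite entropy, and let $H_n=H(P\vee\cdots\vee T_0^{-(n-1)}P)$. Then $\mathcal T_M(T_0)$ tolerates $g$, with a nonrandom plan, provided that*
$$\liminf_{n\to\infty}\frac{g(n)\,(H_n+\log n)}{n}=0. \tag{1}$$

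*(c) If $T_0$ has positive entropy and $g$ is unbounded, then $\mathcal T_M(T_0)$ does not tolerate $g$, even when $M=1$.*

*In particular, $\mathcal T_M(T_0)$ tolerates some unbounded $g$ if and only if $T_0$ has entropy zero.*

In (a) and (b) the estimates converge in the weak topology used in [1], that is, $\mu(\hat T_n^{-1}B\,\Delta\,T^{-1}B)\to0$ for every Borel set $B$. The last assertion follows because a transformation of entropy zero has a finite generator [8], and for this generator $H_n/n\to0$.

The positive half of the next result uses no knowledge of the invariant measure, the isomorphism type, or the size of the derivatives.

**Theorem 2** *Let $\gamma=\liminf_n g(n)/\log n$.*

*(a) Let $X$ be a compact Riemannian manifold. If $\gamma=0$, the family of all ergodic systems $(\mu,T)$ on $X$ with $T$ Lipschitz tolerates $g$. If $\gamma<\infty$, the family of all ergodic systems with $T$ of class $C^\infty$ tolerates $g$. In both cases the estimates converge uniformly on the support of $\mu$.*

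*(b) If $\gamma>0$ and $r\ge1$ is an integer, the ergodic volume preserving $C^r$ diffeomorphisms of $\mathbb T^3$ do not tolerate $g$. If $\gamma=\infty$, neither do those of class $C^\infty$.*

Thus on $\mathbb T^3$ the exact condition is $\gamma=0$ for each finite order of smoothness, and $\gamma<\infty$ for infinite smoothness.

**Remarks:** The negative statements also exclude convergence in probability, and they hold for measurable rules that see the entire sampled trajectory at once. The plans in Theorems 1(a) and 2(a) are random, and their exceptional null sets may depend on the system. Condition (1) is sufficient, and we do not claim that it is necessary for each individual $T_0$.

The proof of Theorem 1 also gives a criterion for prescribed times.

**Corollary 1** *Let $S\subseteq\mathbb N$ be infinite. The following are equivalent.*

*(i) There are an integer $e\ge1$ and a finitary scheme on $S$ whose estimates converge in probability to $T^e$ for every mixing system in $\mathcal T_M$.*

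*(ii) The differences between consecutive elements of $S$ do not tend to infinity.*

By Zhang's theorem [16] the primes satisfy (i). The squares do not.

The reconstruction results of Adams and Nobel [1] and of Ornstein and Weiss [14] use consecutive observations; see [11] for a survey. Ergodic theorems along sparse sets, such as those of Blum and Hanson [3] and Bourgain [4], recover averages of a fixed function. Shapiro and Silverman [15] used random sampling times to avoid aliasing in spectral estimation. Bulinski and Fish [5] study a different inverse problem, in which the data are all the return times to an open set.

Several ideas below have precedents. The scheme for Theorem 1(b) fits the data to a small library of itineraries. Zero entropy plays a similar part, in the presence of noise, in the work of Furstenberg, Peres and Weiss [6] and of McGoff and Nobel [12]. The counterexamples randomize the transformation and exploit a symmetry of the data, as does Theorem 3 of [1]. Their use of hyperbolicity is akin to Lalley's obstruction to denoising [9].

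### 1.2 Summary

Section 2 describes the sampling plan and reduces weak reconstruction to the estimation of pair frequencies. Section 3 isolates the mechanism common to the counterexamples. Theorems 1 and 2 are proved in Sections 4 and 5.

Section 6 shows that no unbounded $g$ serves all transformations of entropy zero, and that for power laws condition (1) is sharp, in the worst case, up to logarithmic factors. Section 7 characterizes the sets of times along which distinct ergodic automorphisms have mutually singular data.

## 2 Pair Frequencies and Random Sampling

The first lemma is a form of the principle behind Theorem 1 of [1]. Let $E=\{1\}$ or $E=\{b,b+1\}$. For $(\mu,T)\in\mathcal T_M$ let $\iota(\mu,T)$ be the array of numbers $\mu(B\cap T^{-e}B')$, where $e\in E$ and $B,B'$ are dyadic intervals. Metrize the space of arrays by coordinatewise convergence.

**Lemma 1** *There are measurable rules $U_n$, assigning a transformation to each array, such that $p_n\to\iota(\mu,T)$ implies $U_n(p_n)\to T$ in the weak topology.*

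**Proof:** List a countable subset of $\mathcal T_M$ whose image is dense in $\iota(\mathcal T_M)$. Let $(\mu_n,T_n)$ be the first member whose distance from $p_n$ is within $1/n$ of the infimum, and put $U_n(p_n)=T_n$. Then $\iota(\mu_n,T_n)\to\iota(\mu,T)$. Since $\mu_n\le M\lambda$ and $T_n$ preserves $\mu_n$, approximation by dyadic sets gives
$$\mu_n(B\cap T_n^{-e}B')\to\mu(B\cap T^{-e}B')$$
for all Borel sets $B,B'$. Taking $A=T^{-e}B$, we obtain
$$\lambda(T_n^{-e}B\,\Delta\,A)\le M\mu_n(A\cap T_n^{-e}B^c)+M\mu_n(A^c\cap T_n^{-e}B)\to0 .$$
This settles the case $E=\{1\}$. In the other case let $B'=T^bB$. Then
$$\lambda(T_n^{-1}B\,\Delta\,T_n^{-(b+1)}B')\le M^2\lambda(B\,\Delta\,T_n^{-b}B')\to0,$$
and $T_n^{-(b+1)}B'$ converges in measure to $T^{-(b+1)}B'=T^{-1}B$. □

### 2.1 The Sampling Plan

Suppose given positive integers $N_k,\ell_k$ with
$$N_{k+1}\ge2N_k,\qquad g(2N_k)\le\ell_k\le N_k/4,\qquad \ell_k\to\infty. \tag{2}$$
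Let $m_k=\lfloor N_k/4\ell_k\rfloor$. Inside the window $[N_k,2N_k)$ form the integer blocks
$$I_{k,i}=N_k+2\ell_k(i-1)+[0,\ell_k),\qquad 1\le i\le2m_k .$$
Choose $\tau_{k,i}$ uniformly from $I_{k,i}$, independently for all $k$ and $i$, and let $S$ be the set of chosen points. Each block is followed by at least $\ell_k$ unused integers, so $S$ is $g$-spaced.

Write $F_k$ for the union of the blocks in the $k$'th window, and $F_k'$ for the union of the even-numbered ones. Our schemes produce one estimate from each window, and at time $n$ they report the estimate from the last completed window.

**Lemma 2**

*(i) For an ergodic system and a bounded measurable function $f$, the averages of $f(T^tx)$ over $t\in F_k$, and over $t\in F_k'$, converge almost everywhere to $\int f\,d\mu$.*

*(ii) Suppose $m_k\ge k^4\log N_k$. Then almost every $S$ has the following property: for every invertible ergodic system and every bounded measurable $f$, the averages of $f(T^sx)$ over $s\in S\cap F_k$ converge almost everywhere to $\int f\,d\mu$.*

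**Proof:** Both $F_k$ and $F_k'$ lie in $[1,2N_k]$ and have at least $N_k/8$ elements. Their averages are therefore dominated by a multiple of the ergodic maximal function. Since $\ell_k\to\infty$, they converge for constants and for coboundaries of bounded functions. These span a dense subspace of $L_1$, and (i) follows.

For (ii) we follow Bourgain [4]. Let $D_k(\theta)$ be the average of $e^{2\pi it\theta}$ over $S\cap F_k$ minus its average over $F_k$. It has mean zero. By Hoeffding's inequality, its real or imaginary part exceeds $1/k$ in absolute value with probability at most $4e^{-m_k/k^2}\le4N_k^{-k^2}$.

Apply this at $N_k^2$ equally spaced values of $\theta$, and note that $|D_k'|\le8\pi N_k$. The Borel–Cantelli lemma gives $\sup_\theta|D_k(\theta)|=O(1/k)$ for almost every $S$. For such $S$, the spectral theorem shows that the two averages of $f$ differ by $O(1/k)$ in $L_2$. These bounds are square summable, so the difference tends to zero almost everywhere. □

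## 3 Aliases

Let $R$ be an automorphism of a probability space $(Y,\nu)$, and let $\sigma$ be an automorphism of a compact abelian group. The group will be either $\mathbb T^2$, or $\mathbb F_2^{\mathbb Z}$ with $\sigma$ the left shift. Let $K_y$ be a measurable family of closed subgroups with $\sigma K_y=K_{Ry}$. On the set of pairs $(y,z)$ with $z\in K_y$, let $\mu$ have marginal $\nu$ and Haar measure on each fiber. The map $T_*(y,z)=(Ry,\sigma z)$ preserves $\mu$.

A *section* is a measurable function $u$ with $u(y)\in K_y$. It defines a $\mu$-preserving map $\Phi_u(y,z)=(y,z+u(y))$ and a conjugate $T_u=\Phi_uT_*\Phi_u^{-1}$ of $T_*$. Explicitly,
$$T_u^e(y,z)=\big(R^ey,\ \sigma^ez+u(R^ey)-\sigma^eu(y)\big). \tag{3}$$
At time $s$, the $T_u$-trajectory of $\Phi_u(y,z)$ is at $(R^sy,\ \sigma^sz+u(R^sy))$.

**Definition:** An *alias* for $(S,y)$ is a point $c\in K_y$ together with a section $v$ such that
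$$\sigma^sc=v(R^sy)\quad\text{for every }s\in S. \tag{4}$$

If $(c,v)$ is an alias, replacing $(z,u)$ by $(z-c,u+v)$ changes none of the observations.

**Lemma 3** *Let $u$ be a random section, let $e\ge1$, and let $\kappa,\beta>0$. Suppose that for every $g$-spaced $S$ and almost every $y$ there is an alias $(c,v)$ such that*

*(i) the laws of $u$ and $u+v$ are within $1-\beta$ in total variation;*

*(ii) $\rho(T_u^e,T_{u+v}^e)\ge\kappa$ for all $u$.*

*Choose $u$, a starting point with law $\mu$, and $S$ independently, using any sampling plan. Then every measurable estimate $\hat T$ based on $S$ and the whole sampled $T_u$-trajectory satisfies*
$$\mathbb P\{\rho(\hat T,T_u^e)\ge\kappa/2\}\ge\beta/2 .$$
*Consequently no scheme converges in probability to $T_u^e$ for every $u$.*

**Proof:** Write the starting point as $\Phi_u(y,z)$. Then $(y,z)$ has law $\mu$ and is independent of $u$. Condition on $S$ and $y$, and let $G$ be the set of $(z,u)$ for which the error is less than $\kappa/2$.

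The translation $\psi(z,u)=(z-c,u+v)$ leaves the estimate unchanged, so $G$ and $\psi^{-1}G$ are disjoint by (ii). By (i) and the invariance of Haar measure, $\mathbb P(\psi^{-1}G)\ge\mathbb P(G)-(1-\beta)$. Hence $\mathbb P(G)\le1-\beta/2$. Integrating over $S$ and $y$ proves the inequality. The last assertion follows by bounded convergence. □

When the group is $\mathbb F_2^{\mathbb Z}$, we identify the measure space with $([0,1),\lambda)$ so that $\{z_0=0\}$ and $\{z_0=1\}$ become intervals. Condition (ii) then holds with $\kappa=a^2/8$ whenever
$$v(\cdot)_0\equiv0\quad\text{and}\quad\nu\{y':v(y')_e=1\}\ge a. \tag{5}$$
Indeed, by (3) the images under $T_u^e$ and $T_{u+v}^e$ lie on opposite sides of the dividing point on a set of measure at least $a$. The first image is within $a/4$ of that point on a set of measure at most $a/2$.

## 4 Proof of Theorem 1

### 4.1 Bounded Gaps

Suppose $g\le b$. Let $S$ be the positive part of a stationary renewal process with gaps uniform on $\{b,b+1\}$. This process is mixing, so its product with an ergodic $T$ is ergodic. For $e\in\{b,b+1\}$, the average of $I_B(x_s)I_{B'}(x_{s+e})$ over those $s\le n-e$ with $s,s+e\in S$ therefore converges almost surely to $\mu(B\cap T^{-e}B')$. Lemma 1 gives (a).

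### 4.2 Zero Entropy

Let $T_0$ act on $(\Omega,\nu)$. Using (1) and $H_n/n\to0$, choose $N_k$ so that $\ell_k=\max\{g(2N_k),k\}$ satisfies (2) and
$$m_k\ge k^4(H_{2N_k}+\log N_k).$$
Let $C_1,C_2,\ldots$ list the algebra generated by the partitions $T_0^jP$, $j\in\mathbb Z$. These sets are dense in the measure algebra.

Partition $\Omega$ according to the $P$-name at the times in $[N_k/2,5N_k/2)$. This partition has entropy $H_{2N_k}$. Call an atom *likely* if its measure is at least $\exp(-k^2H_{2N_k})$. By Markov's inequality the other atoms have total measure at most $k^{-2}$. Almost every $\omega$ thus lies in a likely atom for all large $k$.

Let $W_k\subseteq\{0,1\}^{F_k}$ consist of the zero word and the words $(I_{C_i}(T_0^t\omega))_{t\in F_k}$, where $\omega$ lies in a likely atom, $i\le k$, and $C_i$ depends only on the coordinates in $[-N_k/2,N_k/2]$. Then
$$|W_k|\le1+k\exp(k^2H_{2N_k}).$$
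Let $d_k$ be normalized Hamming distance on $F_k$, and let $\hat d_k$ be normalized Hamming distance on $S\cap F_k$.

**Claim 1:** For almost every $S$, and all large $k$, $|d_k(w,w')-\hat d_k(w,w')|\le k^{-1/2}$ for all $w,w'\in W_k$.

**Proof:** By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-4m_k/k}$. The series $\sum_k|W_k|^2e^{-4m_k/k}$ converges. □

Fix one set $S$ satisfying Claim 1 and Lemma 2(ii). It depends only on $T_0$, $P$ and $g$. For a dyadic interval $B$ let $a_k^B=(I_B(T^tx))_{t\in F_k}$. This word is observed on $S\cap F_k$. Let $\hat w_k^B$ be the first word of $W_k$ that minimizes $\hat d_k(\cdot,a_k^B)$.

**Claim 2:** For every $(\mu,T)\in\mathcal T_M(T_0)$ and almost every $x$, $d_k(\hat w_k^B,a_k^B)\to0$.

**Proof:** Let $\phi:\Omega\to[0,1)$ be an isomorphism from $T_0$ to $T$, and write $x=\phi(\omega)$. Given $\epsilon>0$, choose $i$ with $\nu(C_i\,\Delta\,\phi^{-1}B)<\epsilon$, and let $w_k=(I_{C_i}(T_0^t\omega))_{t\in F_k}$. For almost every $\omega$ and all large $k$ we have $w_k\in W_k$, and Lemma 2 gives
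$$d_k(w_k,a_k^B)<\epsilon,\qquad \hat d_k(w_k,a_k^B)<\epsilon .$$
By minimality, $\hat d_k(\hat w_k^B,w_k)<2\epsilon$. Claim 1 now yields $d_k(\hat w_k^B,a_k^B)<3\epsilon+k^{-1/2}$. □

By Claim 2 and Lemma 2(i), and because $\ell_k\to\infty$,
$$\frac1{|F_k|}\sum_{t:\ t,\,t+1\in F_k}\hat w_k^B(t)\,\hat w_k^{B'}(t+1)\ \to\ \mu(B\cap T^{-1}B')$$
almost everywhere, for all dyadic $B,B'$. Lemma 1 gives (b).

### 4.3 Positive Entropy

We show that no fixed power $T^e$, $e\ge1$, can be estimated. Two published theorems put $T_0$ in the form of Section 3. By Austin's theorem [2], an ergodic automorphism of positive entropy is the direct product of a nontrivial Bernoulli shift and another automorphism. By Ornstein's theorem [13], Bernoulli shifts of equal entropy, finite or infinite, are isomorphic. Hence, for small $p>0$, the Bernoulli shift with weights $(1-p,p/2,p/2)$ is a direct factor of $T_0$.

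Regard its last two symbols as a marker carrying a fair bit. Let $(Y,\nu,R)$ be the product of the marker process and the complementary factor, and let $Q\subseteq Y$ be the event that there is a marker at time zero. Then $R$ is aperiodic, $\nu(Q)=p$, and $T_0$ is isomorphic to $T_*$ with
$$K_y=\{z\in\mathbb F_2^{\mathbb Z}: z_j=0\text{ whenever }R^jy\notin Q\}.$$

Enumerate $\mathbb Z$ as $j_1=0,\ j_2=e,\ j_3,\ldots$. Since $g$ is unbounded, there are positive integers $n_i$ such that, for every $g$-spaced $S$,
$$S_i:=\Big\{s\in S: s+j_i\in\bigcup_{l<i}(S+j_l)\Big\}\subseteq[1,n_i].$$
Choose a countable partition $\pi_i$ of $Y$, with cells of measure at most $p/(2n_i)$, such that $Ry,\ldots,R^{n_i}y$ lie in different cells for almost every $y$. To obtain it, cover almost all of $Y$ by the levels of countably many sufficiently tall Rokhlin towers, and make these sets disjoint.

Consider the sections of the form
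$$u(y)_{j_i}=I_Q(R^{j_i}y)\,f_i(y),$$
where $f_i:Y\to\mathbb F_2$ is constant on the cells of $\pi_i$. Let the values of all the $f_i$ on all their cells be independent fair bits. The law of $u$ is then invariant under adding any section of this form.

Fix $S$ and a typical $y$. We construct functions $f_i$ and a sequence $c'\in\mathbb F_2^{\mathbb Z}$ such that
$$c'_{s+j_i}=f_i(R^sy)\qquad(s\in S,\ i\ge1).$$
Suppose this has been done for indices below $i$, so that $c'$ is defined on $\bigcup_{l<i}(S+j_l)$. For each $s\in S_i$, give $f_i$ the value $c'_{s+j_i}$ on the cell containing $R^sy$. These cells are distinct, so there is no conflict. On all other cells put $f_i=1$ if $i=2$, and $f_i=0$ otherwise. Then use the displayed equation to define $c'$ on the rest of $S+j_i$.

Let $v$ be the section given by these $f_i$, and let $c_m=I_Q(R^my)c'_m$. Then $(c,v)$ is an alias. Since $S_1$ is empty, $f_1\equiv0$. Also $f_2=1$ outside a set of measure at most $p/2$. Thus (5) holds with $a=p/2$, and Lemma 3 applies with $\beta=1$. Every $T_u$ is a Lebesgue measure preserving copy of $T_0$, so (c) follows. □

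**Proof of Corollary 1:** If (ii) holds, then for some $e$ there are infinitely many $s$ with $s,s+e\in S$. For a mixing system, ergodic averages along any increasing sequence converge in $L_2$ to the mean [3]. Applied to the indicator of $B\cap T^{-e}B'$, this gives estimates of $\iota(\mu,T^e)$, with $E=\{1\}$, that converge in probability. Lemma 1, applied along almost surely convergent subsequences, gives (i).

If (ii) fails, then $S$ is $g$-spaced for an unbounded $g$. Section 4.3, with $T_0$ Bernoulli, excludes (i). □

## 5 Proof of Theorem 2

### 5.1 The Scheme

Let $D=\dim X$. Choose $N_k,\ell_k$ satisfying (2), with $\ell_k=o(\log N_k)$ in the Lipschitz case and $\ell_k\le C\log N_k$ in the $C^\infty$ case.

**Claim 3:** The maps in question are covered by classes $\mathcal F_1,\mathcal F_2,\ldots$ with the following properties. The members of $\mathcal F_j$ are $L_j$-Lipschitz, where $L_j\ge2$. Each $\mathcal F_j$ contains a finite $L_j^{-4\ell_k}$-net $\mathcal N_{j,k}$ in the uniform metric, and $\log|\mathcal N_{j,k}|\le N_k^{1/2}$ for all $k$ that are large depending on $j$.

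**Proof:** Embed $X$ in a Euclidean space. By Kolmogorov and Tikhomirov [7], a bounded set of $C^r$ maps on $X$ has an $\epsilon$-net whose cardinality has logarithm $O(\epsilon^{-D/r})$. The same holds with $r=1$ for a bounded set of Lipschitz maps.

In the Lipschitz case let $\mathcal F_j$ consist of all $(j+1)$-Lipschitz maps. The logarithm is then $N_k^{o(1)}$. In the $C^\infty$ case index the classes by pairs of integers $L,K\ge2$. Take the $L$-Lipschitz maps with $C^r$ norm at most $K$, where $r=\lceil12CD\log L\rceil$. The logarithm is then $O(N_k^{1/3})$. □

Say that a map $U$ *fits* a pair of times $s<t$ in the $k$'th window if
$$d(U^{t-s}x_s,\,x_t)\le2^{-\ell_k}.$$
Say that $U$ *passes* if it fits all the observed pairs $(\tau_{k,2i-1},\tau_{k,2i})$, $1\le i\le m_k$. The estimate $U_k$ is the first passing map in the list $\mathcal N_{1,k},\ldots,\mathcal N_{k,k}$, or the identity if there is none.

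Fix $T\in\mathcal F_J$ and any point $x$. If $U\in\mathcal F_J$ is within $\epsilon$ of $T$, then $U^n$ is within $\epsilon L_J^n$ of $T^n$. The observed pairs have lag less than $3\ell_k$, so some member of $\mathcal N_{J,k}$ passes. For $k\ge J$, the estimate $U_k$ therefore lies in $\bigcup_{j\le J}\mathcal N_{j,k}$. In particular it is $L$-Lipschitz, with $L=\max_{j\le J}L_j$.

Call an index $i$ *good for $U$* if $U$ fits every pair in $I_{k,2i-1}\times I_{k,2i}$, observed or not. This notion does not depend on $S$. If $i$ is not good, the $i$'th observed pair rejects $U$ with probability at least $\ell_k^{-2}$, independently for different $i$. Hence the probability that some map in $\bigcup_{j\le J}\mathcal N_{j,k}$ passes while having more than $N_k^{3/4}$ bad indices is, for large $k$, at most
$$J\exp\big(N_k^{1/2}-N_k^{3/4}\ell_k^{-2}\big).$$
This is summable. With probability one, $U_k$ eventually has at most $N_k^{3/4}$ bad indices.

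Let $i$ be good for $U_k$, let $s\in I_{k,2i-1}$, and let $t,t+1\in I_{k,2i}$. Then
$$d(U_kx_t,Tx_t)\le L\,d(x_t,U_k^{t-s}x_s)+d(U_k^{t+1-s}x_s,x_{t+1})\le(L+1)2^{-\ell_k}. \tag{6}$$
So (6) holds for a proportion of the times $t\in F_k'$ that tends to one.

By Lemma 2(i), for almost every $x$, each ball centered in the support of $\mu$ is visited by a proportion of these times that is eventually bounded away from zero. The points $x_t$ satisfying (6) therefore become dense in the support. Since $U_k$ and $T$ are $L$-Lipschitz, $U_k\to T$ uniformly there. This proves (a).

### 5.2 A Smooth Counterexample

In Section 3 take $Y=\mathbb T$ and $Ry=y+\alpha$, where $\alpha$ is the golden ratio. Take $K_y=\mathbb T^2$ and let $\sigma=A$ be a positive power of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $\Lambda>1$ be the expanding eigenvalue of $A$, with unit eigenvector $\mathbf e$. Sections are given by functions $\mathbb T\to\mathbb R^2$, reduced mod $\mathbb Z^2$. If $u$ is of class $C^r$, then $T_u$ is an ergodic volume preserving $C^r$ diffeomorphism of $\mathbb T^3$.

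We use two standard consequences of the bad approximability of the golden ratio. The points $\alpha,2\alpha,\ldots,n\alpha$ are $1/(3n)$-separated in $\mathbb T$. Every segment of length $l\ge1$ parallel to $\mathbf e$ is $C_0/l$-dense in $\mathbb T^2$, for an absolute constant $C_0\ge1$.

Put
$$g_*(s)=\min\{s/2,\ g(\lceil s/2\rceil)\},\qquad\delta(s)=\Lambda^{-g_*(s)/2}.$$
In a $g$-spaced set, each point $s$ is at distance at least $g_*(s)$ from every earlier point. If $\gamma>0$, a sufficiently high power $A$ gives
$$\sum_s\delta(s)\,s^q<\infty \tag{7}$$
with $q=r+3$. If $\gamma=\infty$, then (7) holds for all $q$.

**Claim 4:** There is $\kappa>0$ such that, for every $g$-spaced $S$, there are $c\in\mathbb T^2$ and $v:\mathbb T\to\mathbb R^2$ with the following properties.

(i) $A^sc=v(s\alpha)$ mod $\mathbb Z^2$ for all $s\in S$.

(ii) The vector $v(y+\alpha)-Av(y)$ is at distance at least $2\kappa$ from $\mathbb Z^2$ for a set of $y$ of measure at least $1/2$.

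(iii) For each $q$ satisfying (7), $\|v\|_{C^q}$ is bounded independently of $S$.

**Proof:** Choose $w\in\mathbb R^2$ with $w-Aw\notin\mathbb Z^2$, and let $4\kappa$ be the distance from $w-Aw$ to $\mathbb Z^2$. Let $N$ be a large integer, specified below. Let $v_0$ be a smooth function that vanishes at $\alpha,\ldots,N\alpha$ and equals $w$ outside a set of measure $1/4$. Put $c_0=0$. Then $(c_0,v_0)$ satisfies (i) for $s\le N$.

Let $s_1<s_2<\cdots$ be the points of $S$ beyond $N$. Suppose $(c_{i-1},v_{i-1})$ satisfies (i) for all $s\in S$ with $s<s_i$. Choose $t\in[0,1/\delta(s_i)]$ such that $A^{s_i}c_{i-1}+t\mathbf e$ is within $C_0\delta(s_i)$ of $v_{i-1}(s_i\alpha)$ in $\mathbb T^2$, and put
$$c_i=c_{i-1}+t\Lambda^{-s_i}\mathbf e.$$
For an earlier $s\in S$, the points $A^sc_i$ and $A^sc_{i-1}$ differ by at most $t\Lambda^{-g_*(s_i)}\le\delta(s_i)$. So $(c_i,v_{i-1})$ satisfies (i) up to an error $C_0\delta(s_i)$ at every $s\in S$ with $s\le s_i$.

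Remove these errors by adding to $v_{i-1}$ rescaled copies of a fixed bump function, centered at the points $s\alpha$ and of radius $1/(6s_i)$. The bumps do not overlap. The resulting function $v_i$ therefore satisfies
$$\|v_i-v_{i-1}\|_{C^q}\le C_q'\,\delta(s_i)\,s_i^{\,q},$$
with $C_q'$ depending only on $q$.

The increments of $c_i$ are at most $\Lambda^{-s_i/2}$. Together with (7), this shows that $(c_i,v_i)$ converges to a pair satisfying (i) and (iii). Finally, choose $N$, independently of $S$, so large that $C_0'\sum_{s>N}\delta(s)\le2\kappa/(1+\Lambda)$. Then (ii) holds wherever $v_0(y)=v_0(y+\alpha)=w$. □

For each $y$, the function $v^y=v(\cdot-y)$ gives an alias $(c,v^y)$ for $(S,y)$. By (3) and Claim 4(ii), $\rho(T_u,T_{u+v^y})\ge\kappa$ for every $u$.

It remains to choose the law of $u$. Let $\varphi_1,\varphi_2,\ldots$ be the real trigonometric orthonormal basis of $L_2(\mathbb T;\mathbb R^2)$, ordered by frequency. Let $b_n$ be the supremum of $|\langle v^y,\varphi_n\rangle|$ over all $S$ and $y$. By Claim 4(iii), $b_n=O(n^{-q})$ for each $q$ satisfying (7). Define
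$$u=\sum_{n\ge1}n\,b_n\,\xi_n\,\varphi_n,$$
where the $\xi_n$ are independent standard normal variables. Almost surely $u$ is of class $C^r$, and it is of class $C^\infty$ when $\gamma=\infty$.

Adding $v^y$ to $u$ shifts $\xi_n$ by at most $1/n$. This is a Gaussian shift of norm at most $\pi/\sqrt6$, so the total variation distance is at most $1-\beta$ for an absolute $\beta>0$. Lemma 3, with $e=1$, proves (b). □

## 6 A Counterexample of Zero Entropy

In Theorem 1(b) the permitted gaps depend on $T_0$. This dependence cannot be removed, and its exponent cannot be improved in general.

**Theorem 3** *For every unbounded $g$ there is an ergodic automorphism $T_0$ of entropy zero such that $\mathcal T_1(T_0)$ does not tolerate $g$. If $g(n)=\lceil n^\theta\rceil$ with $0<\theta<1$, then $T_0$ can be chosen to have a generator of finite entropy with*
$$\liminf_n\frac{H_n}{n^{1-\theta}\log^2n}=0 .$$
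*In that case $\mathcal T_1(T_0)$ tolerates $\lceil n^{\theta'}\rceil$ for every $0<\theta'<\theta$.*

**Proof:** Let $r(n)$ be the larger of $2$ and the greatest number of points that a $g$-spaced set can have in an interval of length $n$. Then $r(n)=o(n)$, and $r(n)=O(n^{1-\theta})$ in the power case.

*The codes.* We construct linear codes $\mathcal K_k\subseteq\mathbb F_2^{L_k}$ of dimension $D_k$, starting with $L_0=1$, $\mathcal K_0=\mathbb F_2$, $L_1=2$, $\mathcal K_1=\mathbb F_2^2$. Given $\mathcal K_k$, take $q$ large and put $L_{k+1}=qL_k$ and $r=r(L_{k+1})\le q$. A greedy choice gives vectors $h_1,\ldots,h_q\in\mathbb F_2^a$, any $r$ of which are linearly independent, with $a\le1+r\log_2(3q/r)$. Let $\mathcal K_{k+1}$ consist of the concatenations
$$\chi(h_1)\,\chi(h_2)\cdots\chi(h_q),\qquad\chi:\mathbb F_2^a\to\mathcal K_k\text{ linear}.$$
Any $r$ of the $q$ subwords can be prescribed freely, and $D_{k+1}\le aD_k$. Since $a/q\to0$ as $q\to\infty$, we may arrange that $D_{k+1}\le L_{k+1}/k$ and $D_k\le(\log L_{k+1})^{1/2}$.

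*The system.* Let $Y=\varprojlim\mathbb Z/L_k\mathbb Z$ be the odometer, with $Ry=y+1$. The *$k$-blocks* of $y$ are the intervals of length $L_k$ that start at the integers $j$ with $y+j\equiv0$ mod $L_k$. For almost every $y$, the blocks containing $0$ exhaust $\mathbb Z$. Let $K_y$ consist of the sequences whose restriction to every $k$-block lies in $\mathcal K_k$, for every $k$. Put $T_0=T_*$.

Given $y$, the words on any two distinct $k$-blocks are independent, because $r\ge2$. A fixed finite interval lies in a single $k$-block with probability tending to one as $k\to\infty$. Hence a bounded function of $y$ and finitely many $z_j$, with conditional mean zero given $y$, has correlations tending to zero. Invariant functions thus depend only on $y$, and $T_0$ is ergodic.

Let $P$ record $z_0$ and the largest $k$ for which $y\equiv0$ mod $L_k$. This is a generator of finite entropy. Its name of length $L_k$ is determined by $y$ mod $L_k$, one further integer of bounded entropy, and two words of $\mathcal K_k$. Therefore $H_{L_k}=O(D_k+\log L_k)$. This is $o(L_k)$, and it is $O(L_k^{1-\theta}\log^{3/2}L_k)$ in the power case.

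*The sections.* Choose nondecreasing $M_k\ge L_k$ from among the numbers $L_j$, so that any point of a $g$-spaced set within $L_k$ of another point is at most $M_k/4$. Consider sequences of functions $u_k:Y\to\mathcal K_k$ with two properties. First, $u_k(y)$ depends only on $y$ mod $M_k$. Second, if $u_{k+1}(y)$ is written on the $(k+1)$-block of $y$ containing $0$, then its restriction to the $k$-block containing $0$ is $u_k(y)$. Each such sequence defines a section. These sequences form a compact group, and we give $u$ its Haar measure.

*The alias.* Fix $S$ and a typical $y$. At stage $k$ we define $v_k$, and we define $c$ on the $k$-blocks of $y$ that meet $S$. We do so in such a way that, for each $s\in S$, the word of $c$ on the block containing $s$ is $v_k(y+s)$. At stage $0$, put $v_0=0$ and $c=0$ on $S$.

At stage $k+1$, first consider the $(k+1)$-blocks that contain at least two points of $S$. In each of them at most $r(L_{k+1})$ subwords have been assigned, so $c$ extends to a word of $\mathcal K_{k+1}$. For each $s\in S$ in such a block, let $v_{k+1}$ take this word as its value at the residue $y+s$. These residues are distinct mod $M_{k+1}$. At all other residues, let $v_{k+1}$ be any extension of $v_k$. On a block containing a single point $s\in S$, let $c$ be $v_{k+1}(y+s)$. This extends the previous assignment and completes the stage.

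In the limit we obtain $c\in K_y$ and a section $v$ satisfying (4). At stage $1$, at most a quarter of the residues mod $M_1$ are constrained. At each remaining even residue we may choose the word $01$. Then (5) holds with $e=1$ and $a=1/4$, and Lemma 3 applies with $\beta=1$. The final assertion of the theorem follows from Theorem 1(b). □

## 7 Times That Determine a Transformation

The counterexamples are not explained by two transformations having indistinguishable data. Pairwise distinguishability is governed by recurrence, and requires much less of $S$.

**Definition:** A set $S$ is *sweeping* if, for every ergodic automorphism $T$ of a standard probability space and every set $B$ of positive measure, almost every $x$ satisfies $T^sx\in B$ for some $s\in S$.

**Theorem 4** *Let $S\subseteq\mathbb N$ be nonempty, and let $\mathbb P_T$ be the law of $(T^sx)_{s\in S}$ when $x$ has law $\lambda$. Then $\mathbb P_T\perp\mathbb P_U$ for all ergodic $\lambda$-preserving automorphisms $T,U$ that differ on a set of positive measure if and only if $S$ is sweeping.*

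**Proof:** Both properties are invariant under translation of $S$, so assume $0\in S$. Then $\mathbb P_T$ and $\mathbb P_U$ fail to be mutually singular exactly when
$$A=\{x:T^sx=U^sx\text{ for all }s\in S\}$$
has positive measure.

Suppose $S$ is sweeping and $\lambda(A)>0$. For each $x$, call integers $m,n$ equivalent if $U^{-m}T^mx=U^{-n}T^nx$. Replacing $x$ by $Tx$ shifts this relation by one. Give the classes independent fair signs, obtaining $\omega\in\{-1,1\}^{\mathbb Z}$. The law of $(x,\omega)$ is invariant under the product of $T$ and the shift. Moreover, $\omega$ is constant on $S$ whenever $x\in A$.

Almost every ergodic component of this law has first marginal $\lambda$, because $T$ is ergodic. In such a component, one of the two signs is absent from $S$ with positive probability. As $S$ is sweeping, that sign has probability zero. Thus $\omega_0=\omega_1$ almost surely. Since distinct classes received independent signs, $0$ and $1$ are almost surely equivalent. This says that $T=U$ almost everywhere.

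Conversely, suppose $S$ is not sweeping. Then there are an ergodic $T$ and sets $A',B$ of positive measure with $T^sA'\cap B=\emptyset$ for all $s\in S$. After taking a product with a Bernoulli shift, we may assume that the space is $([0,1),\lambda)$.

Let $V$ be a nontrivial automorphism supported on $B$. The set of points moved by $V$ has measure strictly between zero and one, so it is not $T$-invariant. Hence $U=VTV^{-1}$ differs from $T$. But $U^sx=T^sx$ for all $x\in A'$ and $s\in S$. □

**Remark:** By Lemma 2(ii), there are $g$-spaced sweeping sets whenever $\liminf g(n)\log n/n=0$. Take one with $g(n)=\lceil\sqrt n\,\rceil$. Along this set, any two distinct ergodic volume preserving $C^\infty$ diffeomorphisms of $\mathbb T^3$ produce mutually singular data. Yet, by Section 5.2, no measurable rule recovers every such diffeomorphism from its sampled trajectory.
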